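# Clustering the Hypercube in Subquadratic Time: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which of the four standard agglomerative methods can cluster $n$ binary strings of length $d=O(\log n)$ exactly in truly subquadratic time. Under the Orthogonal Vectors Hypothesis, complete linkage and average linkage cannot. Both need time $n^{2-o(1)}$ already for $d=(1+\varepsilon)\log_2 n$, which is essentially the smallest dimension with room for $n$ different strings. The bounds hold for every way of breaking ties, and even if only the shape of the cluster tree is required.

For Ward's method we prove the opposite. For every constant $c\ge2$ and $d\le c\log_2 n$, a randomized algorithm computes the exact cluster tree in time $n^{2-1/O(c\log c)}$ and linear space. Single linkage is subquadratic in this range by known results, which completes the classification.

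## 1 Introduction and Notation

Let $V^d=\{0,1\}^d$ be the vertex set of the $d$-cube, let $d_H$ be the Hamming distance, and let $P\subseteq V^d$ be a set of $n$ objects. Aichholzer [3] studied how fast cluster trees for $P$ can be built in linear space, meaning $O(dn)$. His typical inputs have up to some hundred thousand strings of 32 to 512 bits, so that $d$ is a moderate multiple of $\log n$. All his hierarchical algorithms take at least quadratic time. We ask whether this is necessary when $d\le c\log n$ for a constant $c$.

The answer depends on the method; see Table 1. Theorems 2, 3 and 4 are the results of this paper. Theorem 1 is an easy consequence of earlier work.

| method | known for $d\le c\log n$ | this paper | see |
|---|---|---|---|
| single linkage | subquadratic, by [4] | the same, in linear space | Theorem 1 |
| complete linkage | no $O(n^{3/2-\alpha})$ time for large $c$ [11] | no $O(n^{2-\alpha})$ time for any $c>1$ | Theorem 2 |
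| average linkage | no $O(n^{3/2-\alpha})$ time for large $c$ [11] | no $O(n^{2-\alpha})$ time for any $c>1$ | Theorem 3 |
| Ward's method | $O(dn^2)$ time [14] | $n^{2-1/O(c\log c)}$ time, linear space | Theorem 4 |

Table 1: Exact cluster trees in logarithmic dimension. Here $\alpha>0$ is arbitrary, and the lower bounds are conditional.

Our lower bounds use the following standard assumption. It follows from the randomized Strong Exponential Time Hypothesis [17].

**Orthogonal Vectors Hypothesis (OVH).** *For every $\alpha>0$ there is a $C$ such that no randomized algorithm solves the following problem in $O(N^{2-\alpha})$ time. Given $x_1,\dots,x_N,y_1,\dots,y_N\in V^D$ with $D=\lceil C\log N\rceil$, decide whether $\langle x_i,y_j\rangle=0$ for some $i,j$.*

Logarithms are to base 2. The antipode $\bar x$ of a string $x$ is obtained by flipping all bits. We write $\|\cdot\|$ for the Euclidean norm and $\mu_A\in\mathbb R^d$ for the mean of a set $A$. Space is counted in words of $O(\log n)$ bits. Constant factors may depend on $c$ and on other fixed parameters, but constants hidden in exponents are absolute. We always assume that $n$ and $N$ are large enough. The algorithms excluded by our lower bounds may err with probability $1/3$ and use any amount of space.

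## 2 Agglomerative Hierarchical Clustering

An agglomerative method is given by a dissimilarity $\delta(A,B)$ of two clusters. A *run* starts with the single objects and repeatedly merges two clusters of least dissimilarity, with ties broken arbitrarily. The task is to output the cluster tree of some run.

For *single linkage* (S-link), *complete linkage* (C-link) and *average linkage* (A-link), $\delta(A,B)$ is the minimum, the maximum and the mean of $d_H$ over $A\times B$, respectively. We use these definitions also when $A$ and $B$ overlap or coincide. In [3], C-link minimizes the diameter of $A\cup B$. This gives the same runs, since the diameter of a current cluster never exceeds the least current dissimilarity. Ward's method is treated in Section 3.

All four trees can be computed in $O(dn^2)$ time by nearest-neighbour chains [13, 14]. Eppstein [8] and Chan [6] gave linear space techniques for arbitrary dissimilarities. Abboud, Cohen-Addad and Houdrouge [1] obtained subquadratic algorithms in high dimensions by allowing approximate merges.

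The usual argument against fast exact algorithms is that the first merge finds a closest pair. Karthik and Manurangsi [11] showed that the Strong Exponential Time Hypothesis excludes time $n^{2-\alpha}$ for closest pairs in polylogarithmic dimension, and time $n^{3/2-\alpha}$ in dimension $c(\alpha)\log n$. This argument cannot give a quadratic bound for fixed $c$, because closest pairs of strings can then be found in subquadratic time [4]. Other lower bounds concern planar graph metrics [2] and weighted graphs [5]. In our instances the difficulty arises only after many merges.

### 2.1 Single Linkage Clustering

An S-link tree is obtained by sorting the edges of a minimum spanning tree. Alman and Williams [4] answer a batch of $m$ nearest neighbour queries on $m$ strings of length $c\log m$ in randomized time $m^{2-1/O(c\log^2c)}$.

Borůvka's spanning tree algorithm has $O(\log n)$ rounds. Each round needs, for every object, a nearest object in another component. Splitting the objects by each bit of their component number reduces this to $O(\log n)$ batches of queries. We cut both sides of a batch into blocks of $\lceil\sqrt n\rceil$ strings and apply [4] to every pair of blocks, repeating $O(\log n)$ times to reduce the error. One call takes time $n^{1-1/O(c\log^2c)}$, and therefore at most linear space.

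**Theorem 1** *Let $c\ge2$ be constant, and let $P\subseteq V^d$ have $n$ elements, with $d\le c\log n$. With high probability, an S-link tree of $P$ can be computed in $n^{2-1/O(c\log^2c)}$ time and $O(dn)$ space.*

### 2.2 A Generic Construction for Lower Bounds

In this subsection $\delta$ belongs to C-link or to A-link. We use two properties that they share. First,
$$\delta(X\times Y,\,X'\times Y')=\delta(X,X')+\delta(Y,Y').\tag{1}$$
Second, if $A$ and $B$ are partitioned into parts, then $\delta(A,B)$ lies between the least and the greatest dissimilarity of a part of $A$ and a part of $B$.

A small *set* of short strings can carry far more than $\log N$ bits. We will encode hard problems by $N$ such sets, called *seeds*, which may overlap heavily. The next lemma turns the seeds into disjoint sets that every run is forced to assemble. It uses only about $\log N$ additional coordinates.

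**Lemma 1** *For every $c>1$ there is a $\beta>0$ such that the following holds for every constant $\kappa>0$. Let $G_1,\dots,G_N\subseteq V^q$ be nonempty, with $q\le\beta\log N$ and*
$$\delta(G_i,G_j)\ge\delta(G_i,G_i)+\kappa\log N\qquad\text{for all }i\ne j.\tag{2}$$
*In expected time $O(N^{3/2}+\sum_i|G_i|\log N)$ one can construct disjoint sets $B_1,\dots,B_N\subseteq V^d$, with $d\le c\log N$ and $|B_i|=m|G_i|$ for a constant $m$, that have the following properties.*

*(a) In every run on $\bigcup_iB_i$, each $B_i$ occurs as a cluster. The merges between unions of sets $B_i$, taken in their order, form a run started from $B_1,\dots,B_N$.*

*(b) There is a number $\Lambda$ with $\delta(B_i,B_j)\ge\delta(G_i,G_j)+\Lambda$ for all $i\ne j$. For A-link equality holds. For C-link, each fixed pair satisfies $\delta(B_i,B_j)<\delta(G_i,G_j)+\Lambda+\kappa\log N$ with probability $1-o(1)$.*

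**Proof.** Fix $0<\varepsilon\le1/9$ with $1+3\varepsilon\le c$. Choose $0<\beta<\varepsilon/3$ with $H(4\beta)\le\varepsilon/2$, where $H$ is the binary entropy. Condition (2) implies $\kappa\le\beta$. Let $K\ge5/\kappa$ be a fixed power of two, and put $m=K^K$. In this proof strings are added modulo 2.

*Construction.* The simplex code with $K$ words is a linear code of length $K-1$. Any two of its words have distance $K/2$, and each coordinate is 1 in half of the words. For $k=1,\dots,K$, let $T_k$ be this code with every coordinate repeated $r+k$ times. Different words of $T_k$ have distance $a_k=(r+k)K/2$, so $a_1<\dots<a_K$. Every string of the same length has mean distance $(1-1/K)a_k$ from the words of $T_k$.

Put $T=T_1\times\dots\times T_K$. Choose the least $r$ for which the length $L$ of $T$ is at least $(1+2\varepsilon)\log N$. Give each of the $m$ words $t\in T$ a label $\sigma(t)$ such that any two labels have the same distance $a$, where $q<a\le q+m$. The simplex code with $m$ words and repeated coordinates provides such labels, of length less than $2a$. Our choices give
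$$a+a_1+\dots+a_K\le2\log N,\qquad a_K\le\tfrac2K\log N\le\tfrac25\kappa\log N.\tag{3}$$

Let $\Delta=4\beta\log N$. For $i=1,\dots,N$, draw $u_i$ uniformly from the strings of $V^L$ that have distance more than $\Delta$ from all sets $u_j+T$ with $j<i$. At most $Nm2^{H(4\beta)L}\le mN^{1+\varepsilon}$ strings are excluded, which is an $o(1)$ fraction of $V^L$. Marking them in a table and sampling with rejection takes expected time $O(N^{3/2})$. Since $T$ is linear, strings from different sets $u_i+T$ have distance more than $\Delta$. Define
$$Z_i=\{(\sigma(t),u_i+t):t\in T\},\qquad B_i=G_i\times Z_i .$$
The dimension is at most $q+2a+L\le(1+2\varepsilon+3\beta)\log N+O(1)\le c\log N$.

*Dissimilarities of pieces.* A *$k$-piece* of $B_i$ is a subset obtained by fixing the components $t_{k+1},\dots,t_K$ of $t$. Thus a 0-piece is a copy of $G_i$, and the only $K$-piece is $B_i$. Fix $i$ and $k<K$, and put
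$$E_k=\delta(G_i,G_i)+a+\sum_{l\le k}\delta(T_l,T_l)+a_{k+1}.$$
Let $Q\ne Q'$ be $k$-pieces of $B_i$, with fixed components $t_l$ and $t'_l$. The labels contribute $a$ to every distance between them. Applying (1) to the other coordinates gives
$$\delta(Q,Q')=\delta(G_i,G_i)+a+\sum_{l\le k}\delta(T_l,T_l)+\sum_{l>k,\ t_l\ne t'_l}a_l .$$
This equals $E_k$ if $Q$ and $Q'$ lie in the same $(k+1)$-piece, and it exceeds $E_k$ otherwise.

Now let $Q'$ be a 0-piece of $B_j$, where $j\ne i$. We claim that again $\delta(Q,Q')>E_k$. For $k=0$ this holds because $E_0\le q+a+a_1<\Delta$. For $k\ge1$, at least $K$ labels occur in $Q$, and at most one of them is the label of $Q'$. Since a maximum is at least a mean, (1) gives
$$\delta(Q,Q')\ge\delta(G_i,G_j)+\Bigl(1-\frac1K\Bigr)\Bigl(a+\sum_{l\le k}a_l\Bigr).$$
By (2), (3) and $\delta(T_l,T_l)\le a_l$, this exceeds $E_k$ by at least $(\kappa-4/K)\log N>0$.

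*Proof of (a).* Distances within a 0-piece are at most $q$, and all other distances exceed $q$. Hence every run first assembles all 0-pieces.

From then on, until $B_i$ is a cluster, the following invariant holds for some $k<K$. Every cluster that meets $B_i$ is a union of $k$-pieces within one $(k+1)$-piece of $B_i$, and some $(k+1)$-piece of $B_i$ is not yet a cluster. Indeed, under this invariant a merge of value $E_k$ is available. A merge that involves a cluster of $B_i$ and leaves its $(k+1)$-piece has a larger value, so it is not chosen. When all $(k+1)$-pieces of $B_i$ have become clusters, we increase $k$. Thus $B_i$ occurs as a cluster.

Suppose that two unions of sets $B_i$ are merged with value $v$. All current pairs of clusters then have dissimilarity at least $v$. This remains true if each unfinished $B_i$ is regarded as one cluster. This proves (a).

*Proof of (b).* By (1), $\delta(B_i,B_j)=\delta(G_i,G_j)+\delta(Z_i,Z_j)$. The mean distance between $Z_i$ and $Z_j$ is $\Lambda=(1-1/m)a+L/2$, which gives the first two claims.

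Fix $i<j$. Given the earlier choices, $u_j$ is uniform on all but an $o(1)$ fraction of $V^L$. So with probability $1-o(1)$, each of the $m$ strings in $u_i+u_j+T$ has at most $L/2+\frac\kappa2\log N$ ones. The largest distance between $Z_i$ and $Z_j$ is then at most $\Lambda+a/m+\frac\kappa2\log N$. By (3) this is less than $\Lambda+\kappa\log N$. □

The constructed set has $n\ge N$ elements, so its dimension satisfies $d\le c\log n$.

### 2.3 Complete Linkage Clustering

Aichholzer [3] computes C-link trees in $O(d^2n^2)$ time and linear space. We show that the exponent 2 is optimal for every $c>1$. The idea of representing vectors by sets whose largest distances detect orthogonality was used by Abboud, Cohen-Addad and Klein [2] in planar graphs. We need such sets in a very small cube, and they must satisfy (2).

**Lemma 2** *Let $C,\beta>0$ be constants and $\lambda=\lfloor\frac\beta4\log N\rfloor$. Given $x_1,\dots,x_N,y_1,\dots,y_N\in V^D$ with $D=\lceil C\log N\rceil$, one can construct in expected time $N^{1+o(1)}$ a seed $G_i\subseteq V^{4\lambda}$ of size $O(\log^2N)$ for each of the $2N$ vectors, such that*

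- *$\delta(G_i,G_i)\le3\lambda$ for all $i$;*
- *$\frac{10}3\lambda\le\delta(G_i,G_j)\le\frac{11}3\lambda$ if the seeds belong to an $x$-vector and a $y$-vector that are orthogonal;*
- *$\delta(G_i,G_j)=4\lambda$ for all other $i\ne j$.*

**Proof.** Choose $\max\{D+2,\lceil\log 2N\rceil\}$ strings $w_1,w_2,\ldots\in V^\lambda$ with pairwise distances in $[\lambda/3,2\lambda/3]$. Random strings have this property with probability $1-o(1)$ by Hoeffding's inequality, and it is easily checked. The distance of $w_k$ and $w_l$, for $k\neq l$, stays in this interval if either is replaced by its antipode.

Number the vectors $i=0,\dots,2N-1$. For each bit position $k$, let $S_i$ contain $w_k$ if the $k$-th bit of $i$ is 0, and $\bar w_k$ otherwise. Then $\delta(S_i,S_i)\le2\lambda/3$, while $\delta(S_i,S_j)=\lambda$ for $i\ne j$.

According to whether vector $i$ is an $x$-vector $x$ or a $y$-vector $y$, put
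$$O_i=\{w_k:x(k)=1\}\cup\{w_{D+1},\bar w_{D+1}\}\quad\text{or}\quad O_i=\{\bar w_k:y(k)=1\}\cup\{w_{D+2},\bar w_{D+2}\}.$$
For an orthogonal pair $x,y$ we have $\lambda/3\le\delta(O_i,O_j)\le2\lambda/3$. In all other cases, including $i=j$, the set $O_i\times O_j$ contains an antipodal pair, so $\delta(O_i,O_j)=\lambda$. Now take $G_i=\{(v,v,v,v'):v\in S_i,\ v'\in O_i\}$ and apply (1). □

**Theorem 2** *Let $c>1$ and $\alpha>0$. Under OVH, no algorithm computes a C-link tree in $O(n^{2-\alpha})$ time for all $n$-element sets $P\subseteq V^d$ with $d\le c\log n$.*

**Proof.** We may assume $\alpha\le1/2$. Take $\beta$ from Lemma 1 and put $\kappa=\beta/20$, so that $\kappa\log2N\le\lambda/3$. The $2N$ seeds of Lemma 2 then satisfy (2). Lemma 1 gives a set $P$ with $n=O(N\log^2N)$ elements.

Suppose that an orthogonal pair exists. By Lemma 1(b), with probability $1-o(1)$ its two sets $B_i$ have dissimilarity less than $4\lambda+\Lambda$. Two sets that do not belong to an orthogonal pair have dissimilarity at least $4\lambda+\Lambda$. By Lemma 1(a), the first two sets $B_i$ to be merged therefore belong to an orthogonal pair. They are siblings in the cluster tree.

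So it suffices to compute the tree and to test the at most $N$ pairs of sets $B_i$ that are siblings. This takes time $N^{2-\alpha+o(1)}$ for every $C$, contradicting OVH. □

### 2.4 Average Linkage Clustering

As observed in [3], the A-link dissimilarity depends only on the fraction of ones that each cluster has in each coordinate. Seeds therefore act as vectors of dimension $q$, and the encoding of Lemma 2 is not available.

Instead we make a long sequence of merges do the work. One large cluster absorbs small clusters in a prescribed order, and each of these merges tests one $x$-vector against all $y$-vectors. Prescribed merge orders also underlie the lower bounds of Bateni et al. [5], where the edge weights of a graph can be chosen freely.

We start from a reduction of Williams [18, Theorem 2.1 and Lemma 1.1]. For $1\le k\le D$, it turns an orthogonal vectors instance in $V^D$ into $D^{O(D/k)}$ instances in $\mathbb Z^{k+1}$ with entries of $O((D\log D)/k)$ bits. It takes time $N\cdot D^{O(D/k)}$, and the given instance has an orthogonal pair if and only if one of the new ones does.

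Take $k=\lceil(\log N)^{1/3}\rceil$. For integer vectors $x,y$, the number
$$\langle(1,x\otimes x),(1,-2y\otimes y)\rangle=1-2\langle x,y\rangle^2$$
is nonzero, and it is positive exactly if $\langle x,y\rangle=0$. Hence, for every $C$, the orthogonal vectors problem reduces to $N^{o(1)}$ instances of the following *sign problem*.

INSTANCE: Vectors $x_1,\dots,x_N,y_1,\dots,y_N\in\mathbb Z^\ell$ with $\ell=o(\log N)$, with entries of absolute value $N^{o(1)}$, and with all $\langle x_i,y_j\rangle\ne0$.

QUESTION: Is some $\langle x_i,y_j\rangle$ positive?

#### 2.4.1 Seeds as Vectors

Fix $c>1$, the constant $\beta$ of Lemma 1, and an instance of the sign problem. Let $s=N^{o(1)}$ be a power of two that is at least $\log N$ and at least twice the absolute value of every entry.

For an integer vector $z$ with entries in $[-s,s]$, we define a seed $G(z)$ of $2s$ strings. In coordinate $j$, exactly $s+z(j)$ of the strings have a one. Further $\log 2s$ coordinates number the strings, so that they are different. If $q$ is the total length, then
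$$\delta(G(z),G(z'))=\frac q2-\frac{\langle z,z'\rangle}{2s^2}.\tag{4}$$

Let $h=s^p$ be the least power of $s$ with $h\ge Ns^2\log^2N$. Then $h=N^{1+o(1)}$ and $p=o(\log N)$. We use vectors of three types: $h$ *hub vectors*, $N$ *guide vectors* $z_1,\dots,z_N$, and $N$ *data vectors*. Put $\lambda=\lfloor\frac\beta{11}\log N\rfloor$. The coordinates are as follows.

1. *Signatures.* Each type has its own block of $2\lambda$ coordinates, on which the other two types are zero. Each vector draws a random word from $\{1,\dots,b\}^\lambda$. Two given words agree in at least $\lambda/2$ positions with probability at most $2^\lambda b^{-\lambda/2}$. For a large enough constant $b$, with probability $1-o(1)$ this happens for no pair, and we assume so. Letter $j$ is written as the two entries $s\cos(j/b)$ and $s\sin(j/b)$, rounded to integers.

2. *Anchor.* Put $\gamma=(1-\cos(1/b))/4$, and let $\xi\in(0,1/2)$ satisfy $4\xi(1-\xi)=1-\gamma$. On a block of $4\lambda$ coordinates, hub vectors have the entry $s$ and all other vectors have the entry $\lfloor\xi s\rfloor$.

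3. *Control.* There are $\ell+2p+1=o(\lambda)$ further coordinates. Their entries lie in $[-s,s]$ and are chosen in Section 2.4.2.

The length of the seeds is $q=10\lambda+o(\lambda)\le\beta\log N$.

We now measure inner products in units of $\lambda s^2$ and neglect terms $o(1)$. This removes the rounding errors and the control coordinates. A signature has inner product 1 with itself. Two different signatures of the same type have an inner product between $\cos1>1/2$ and $1-2\gamma$. With $\omega=4\xi^2<1$ we have $4\xi=\omega+1-\gamma$, and we obtain Table 2.

| pair | inner product |
|---|---|
| a hub vector with itself | $5$ |
| two different hub vectors | between $4$ and $5-2\gamma$ |
| a non-hub vector with itself | $\omega+1$ |
| a hub vector and a non-hub vector | $\omega+1-\gamma$ |
| two different non-hub vectors | between $\omega$ and $\omega+1-2\gamma$ |

Table 2: Inner products in units of $\lambda s^2$, up to $o(1)$.

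By (4) and Table 2, the $h+2N$ seeds satisfy (2) with $\kappa=\beta\gamma/30$. Let $P$ be the set constructed from them by Lemma 1. It has $N^{1+o(1)}$ elements, and all sets $B_i$ have the same size. By Lemma 1 and (4), every A-link run on $P$ induces the following process on the vectors: repeatedly merge two groups with the largest mean inner product.

**Lemma 3** *This process first merges all hub vectors into one group. Each later step adds a single vector to this group. The added vector maximizes $\langle R,z\rangle$ among the remaining vectors $z$, where $R$ is the sum of the group.*

**Proof.** We use the units of Table 2. Two groups of hub vectors have mean inner product at least $4-o(1)$, and every pair involving a non-hub vector has inner product less than 2. This gives the first claim.

Since $N=o(h)$, hub vectors always make up a $1-o(1)$ fraction of the large group. Its mean inner product with any remaining vector is thus $\omega+1-\gamma+o(1)$. This exceeds the inner product of any two remaining vectors. □

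#### 2.4.2 Prescribing the Order of the Merges

All non-hub vectors agree on the anchor. In Lemma 3 we may therefore use the inner product $\langle\cdot,\cdot\rangle'$ that omits the anchor.

The control coordinates consist of a *query block* of length $\ell$, two *registers* of length $p$ numbered 0 and 1, and one *top coordinate*. We fill them as follows.

- The sum $R_0$ of the hub vectors has $x_1$ in the query block, $(1,s,\dots,s^{p-1})$ in each register, and $h/2$ in the top coordinate. All these numbers have absolute value at most $h$, so hub entries from $\{-1,0,1\}$ suffice.
- The $j$-th data vector has $y_j$ in the query block and zero in the other control coordinates.
- The guide vector $z_t$ has $x_{t+1}-x_t$ in the query block, where $x_{N+1}=0$. It has a vector $e_t\in\{0,\dots,s-1\}^p$ in register $t\bmod2$, and $-e_{t-1}$ in the other register, where $e_0=0$. Its top coordinate is an integer $f_t$.

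Put $R_t=R_0+z_1+\dots+z_t$.

**Lemma 4** *In time $N^{1+o(1)}$ one can choose $e_t$ and $f_t$, with $|f_t|\le8$, such that $\langle R_{t-1},z_t\rangle'=0$ for $t=1,\dots,N$.*

**Proof.** We proceed by induction on $t$. Each $e_i$ is cancelled by the following guide vector. Hence register $t\bmod2$ of $R_{t-1}$ holds $(1,s,\dots,s^{p-1})$, and the other register holds this vector plus $e_{t-1}$. The top coordinate $W$ of $R_{t-1}$ differs from $h/2$ by at most $8N$, so $h/4\le W\le h$. We have
$$\langle R_{t-1},z_t\rangle'=f_tW+\sum_{k=0}^{p-1}e_t(k)s^k-Y,$$
where the integer $Y$ does not depend on $e_t$ or $f_t$. It collects the contributions of the guide signatures, the query block and the other register. Therefore
$$|Y|\le2\lambda s^2N+\ell s^2+(h+ps^2)\le2h.$$
Take $f_t=\lfloor Y/W\rfloor$, so that $|f_t|\le 8$. The remainder $Y-f_tW$ lies in $[0,s^p)$, and we let $e_t$ be its digits in base $s$. □

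**Theorem 3** *Let $c>1$ and $\alpha>0$. Under OVH, no algorithm computes an A-link tree in $O(n^{2-\alpha})$ time for all $n$-element sets $P\subseteq V^d$ with $d\le c\log n$.*

**Proof.** Suppose that the large group consists of the hub vectors and $z_1,\dots,z_{t-1}$. We compare the scores $\langle R_{t-1},z\rangle'$ of the remaining vectors.

The score of $z_t$ is 0. Two guide vectors satisfy $\langle z_i,z_j\rangle'\ge(\frac12-o(1))\lambda s^2>0$. Hence, for $j>t$, Lemma 4 gives
$$\langle R_{t-1},z_j\rangle'=\langle R_{j-1},z_j\rangle'-\sum_{i=t}^{j-1}\langle z_i,z_j\rangle'<0 .$$
The score of the $j$-th data vector is exactly $\langle x_t,y_j\rangle$, because $R_{t-1}$ has $x_t$ in the query block and is zero on the data signatures.

By Lemma 3, the group absorbs $z_t$ next if all $\langle x_t,y_j\rangle$ are negative. Otherwise it absorbs a data vector. Consequently the answer to the sign problem is "no" if and only if the sets $B_i$ of the hub and guide vectors together form a node of the cluster tree.

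We may assume $\alpha\le1/2$. An algorithm as in the theorem then solves the sign problem in time $N^{2-\alpha+o(1)}$, with error at most $1/3+o(1)$. We take the majority of $O(\log N)$ repetitions for each of the $N^{o(1)}$ instances. This solves the orthogonal vectors problem in time $N^{2-\alpha+o(1)}$ for every $C$, contradicting OVH. □

## 3 Ward's Clustering

Ward's method [16] merges the two clusters whose union least increases the sum of squared distances to the cluster means. Its dissimilarity is
$$\delta(A,B)=\frac{\|\mu_A-\mu_B\|^2}{1/|A|+1/|B|}.$$
On the cube it is computed from the same $O(d)$ counters per cluster as the A-link dissimilarity. Nevertheless it admits a subquadratic algorithm. More generally, we allow $P$ to be any set of $n$ points of $\mathbb Z^d$ with coordinates of $O(\log n)$ bits, where $d\le c\log n$ and $c\ge2$.

We use two standard facts. For every $x\in\mathbb R^d$ and disjoint clusters $X,Y$,
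$$|X\cup Y|\,\|x-\mu_{X\cup Y}\|^2=|X|\,\|x-\mu_X\|^2+|Y|\,\|x-\mu_Y\|^2-\delta(X,Y).\tag{5}$$
Following [3], call $X,Y$ a *merge pair* if each is a nearest cluster to the other with respect to $\delta$. Ward's method is *reducible* [13, 14]: for a merge pair $X,Y$ and any third cluster $Z$,
$$\delta(X\cup Y,Z)\ge\min\{\delta(X,Z),\delta(Y,Z)\}.\tag{6}$$

We also need the bound of Kabatiansky and Levenshtein [9]. For fixed $0<\theta\le1/2$ and large $k$, a set of unit vectors in $\mathbb R^k$ with pairwise inner products at most $\theta$ has at most $2^{O(\theta^2\log(1/\theta)k)}$ elements. We can therefore fix a rational $\varepsilon\le1/20$ with $\varepsilon=\Theta(1/\sqrt{c\log c})$ such that
$$\text{at most }n^{1/4}\text{ unit vectors of }\mathbb R^{d+1}\text{ can have pairwise inner products}\le10\varepsilon.\tag{7}$$

### 3.1 Merging in Phases

The following lemma is well known; see [13]. We include a proof because ties are frequent on the cube.

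**Lemma 5** *Suppose that merge pairs are merged in any order until one cluster remains. Then sorting these merges stably by value gives a run.*

**Proof.** Let the merge of $X,Y$ be followed directly by the merge of $A,B$, with $\delta(A,B)<\delta(X,Y)$. Every pair involving $X$, $Y$ or $X\cup Y$ has value at least $\delta(X,Y)$, by (6). So $A,B$ was already a merge pair before the first merge. By (6), $X,Y$ remains a merge pair if $A,B$ are merged first. Hence the two merges can be exchanged, and the sorted sequence again consists of merge pairs.

Suppose that at some merge of the sorted sequence a current pair $A,B$ has a smaller value. The next merge involving $A$ or $B$ has value at most $\delta(A,B)$. This contradicts the order. □

We work in *phases* with thresholds $\tau=\frac12(1+\varepsilon)^j$, for $j=0,1,\dots$. A phase merges merge pairs of value at most $\tau$ until all dissimilarities exceed $\tau$. Initially all dissimilarities are at least $1/2$. So every phase starts with all dissimilarities at least $\tau/(1+\varepsilon)$. Since $\delta$ is bounded by $n^{O(1)}$, there are $O(\log n)$ phases.

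A phase is carried out by the nearest-neighbour chain method [14], restricted to the threshold; see Figure 1.

> Start with an empty stack and all clusters unfinished.
>
> **WHILE** there is an unfinished cluster **DO**
>
> 1. **IF** the stack is empty **THEN** push an unfinished cluster.
> 2. **ELSE** let $A$ be the top cluster. Find a nearest cluster $B\ne A$ among those with $\delta(A,B)\le\tau$.
>    - (a) **IF** there is none **THEN** pop $A$ and mark it as finished.
>    - (b) **ELSE IF** $A$ has a predecessor $A'$ on the stack with $\delta(A,A')=\delta(A,B)$ **THEN** pop both and merge them into a new unfinished cluster.
>    - (c) **ELSE** push $B$.

Figure 1: One phase of Ward's method. All choices are made by a fixed deterministic rule.

By (6), each stack entry remains a nearest cluster to its predecessor, and a finished cluster never gets a partner within $\tau$. The dissimilarities of consecutive entries strictly decrease towards the top. Hence the cluster $B$ in step 2(c) is not on the stack, and step 2(b) merges a merge pair. Fewer than $2n$ clusters exist during a phase, and each is pushed at most once. So a phase has at most $4n$ iterations.

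### 3.2 Counting Close Pairs

Fix a phase. Let $F$ be the family of all clusters that exist at some time during the phase, and let $F_b$ consist of those of size $b$. The members of $F_b$ are disjoint. Call $A,B\in F$ *close* if $\delta(A,B)\le(1+3\varepsilon)\tau$, whether or not they exist at the same time.

Hashing can discard most pairs that are not close, so we have to bound the number of close pairs. A bound for each single moment would not be enough. In Section 2.4, one growing cluster remains an almost optimal partner of all data clusters through $N$ merges. The next lemma is what rules out such behaviour for Ward's method.

Say that $A$ *covers* a point $x\in\mathbb R^d$ if $|A|\,\|x-\mu_A\|^2\le(1+8\varepsilon)\tau$.

**Lemma 6** *Every point $x$ is covered by at most $b\,n^{1/4}$ members of $F_b$.*

**Proof.** First consider the clusters of one size $a$ that exist at the start of the phase and cover $x$. Put $\rho=\tau/((1+\varepsilon)a)$. Their means have pairwise squared distances at least $2\rho$. They lie in the ball around $x$ of squared radius $(1+10\varepsilon)\rho$, since $(1+8\varepsilon)(1+\varepsilon)\le1+10\varepsilon$.

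Lift these means to the upper hemisphere over this ball in $\mathbb R^{d+1}$. This does not decrease distances. After centring at $x$ and scaling, we get unit vectors with pairwise inner products at most $1-1/(1+10\varepsilon)\le10\varepsilon$. By (7) there are at most $n^{1/4}$ of them.

Every merge of the phase has value at most $\tau$. If neither $X$ nor $Y$ covers $x$, the right side of (5) exceeds $2(1+8\varepsilon)\tau-\tau$, so $X\cup Y$ does not cover $x$ either. By induction, each member of $F_b$ that covers $x$ contains a starting cluster that covers $x$. These starting clusters have size at most $b$. They are different, because the members of $F_b$ are disjoint. □

Let $t$ be the least positive integer with $(1+\ln t)/t\le2\varepsilon$, and put $s=\lfloor n^{1/(6t)}\rfloor$. Then $t\ge10$ and $t=O(\varepsilon^{-1}\log\varepsilon^{-1})$. The following proof adapts the counting argument of Kővári, Sós and Turán [12].

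**Lemma 7** *There are $O(n^2/s)$ close pairs $(A,B)\in F\times F$ with $|B|\le s$.*

**Proof.** If $|A|\ge s/\varepsilon$, then
$$|B|\,\|\mu_A-\mu_B\|^2=(1+|B|/|A|)\,\delta(A,B)\le(1+\varepsilon)(1+3\varepsilon)\tau ,$$
so $B$ covers $\mu_A$. By Lemma 6 there are at most $2n\cdot s^2n^{1/4}$ such pairs.

It remains to count the close pairs between $F_a$ and $F_b$ for $a\le b\le s/\varepsilon$. By Lemma 6, each of these two families covers any point at most $\sqrt n$ times.

For a sequence $B_1,\dots,B_t\in F_b$, let $g_i$ be the average of $\mu_{B_1},\dots,\mu_{B_i}$. Call the sequence *spread* if, for every $i\ge2$, the cluster $B_i$ does not cover $g_{i-1}$. A spread sequence satisfies
$$\sum_{i=1}^t\|\mu_{B_i}-g_t\|^2=\sum_{i=2}^t\frac{i-1}i\|\mu_{B_i}-g_{i-1}\|^2\ge(t-1-\ln t)\frac\tau b\ge(1-2\varepsilon)\frac{t\tau}b .$$
If $A\in F_a$ is close to all its members, then
$$\begin{aligned}\|\mu_A-g_t\|^2&=\frac1t\sum_i\|\mu_A-\mu_{B_i}\|^2-\frac1t\sum_i\|\mu_{B_i}-g_t\|^2\\&\le(1+3\varepsilon)\Bigl(\frac\tau a+\frac\tau b\Bigr)-(1-2\varepsilon)\frac\tau b\ \le\ (1+8\varepsilon)\frac\tau a .\end{aligned}$$
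Thus $A$ covers $g_t$. So at most $\sqrt n$ clusters $A\in F_a$ are close to all members of a given spread sequence.

Let $A\in F_a$ be close to $k_A$ members of $F_b$, and put $k'_A=\max\{0,k_A-\sqrt n\}$. Choosing one cluster at a time, we find at least $(k'_A)^t$ spread sequences among these members. There are at most $n^t$ sequences in all, so $\sum_A(k'_A)^t\le n^{t+1/2}$. Hölder's inequality gives
$$\sum_{A\in F_a}k_A\le n^{3/2}+n^{1-1/t}\bigl(n^{t+1/2}\bigr)^{1/t}=n^{3/2}+n^{2-1/(2t)}=O(n^2/s^3).$$
Summing over the $O(s^2)$ choices of $a$ and $b$ proves the lemma. □

### 3.3 Searching in Linear Space

To save space we store each point in a few hash tables and let a query probe many buckets. This idea is due to Panigrahy [15]; see also Kapralov [10]. The hash functions are a variant of those of Datar et al. [7]. We prove the version that we need.

**Lemma 8** *There is a $\gamma=\Omega(\varepsilon^2)$ such that for every $R>0$ there is a randomized data structure, a* filter*, with the following properties. It stores a set $S$ of points in $O(\sqrt n+|S|)$ additional space, with $O(d\log n)$ time per insertion or deletion. For a query point $x$ it returns a list of stored points, in time $O(\sqrt n\log n)$ plus the length of the list. For fixed $x$ and $y\in S$, the list contains $y$ with probability at least $1-n^{-4}$ if $\|x-y\|^2\le R$, and with probability $O(n^{-\gamma})$ if $\|x-y\|^2>(1+\varepsilon)R$.*

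**Proof.** Let $g$ be a standard Gaussian vector and let $u$ be uniform in $[0,1)$. Assign to $x$ the bit $\lfloor\langle g,x\rangle/\sqrt R+u\rfloor\bmod2$. Given $g$, the probability that $x$ and $y$ get different bits is the distance from $v=\langle g,x-y\rangle/\sqrt R$ to the nearest even integer. This function of $v$ has the Fourier series $\frac12-\frac4{\pi^2}\sum_{j\text{ odd}}j^{-2}\cos(\pi jv)$, where $j>0$. So for $\|x-y\|^2=\rho R$ the bits differ with probability
$$\phi(\rho)=\frac12-\frac4{\pi^2}\sum_{j\text{ odd}}j^{-2}e^{-\pi^2j^2\rho/2}.$$
This is increasing in $\rho$, and the term $j=1$ shows that $\phi(1+\varepsilon)-\phi(1)=\Omega(\varepsilon)$. For the means and radii used below, rounding $g/\sqrt R$ and $u$ to $O(\log n)$ bits changes these probabilities only by $o(1)$.

A table uses $k=\lfloor\frac12\log n\rfloor$ independent bits as the address of a point, and keeps a doubly linked list for each address. A query scans all $2^k\le\sqrt n$ addresses. It returns the lists whose address differs from its own in at most $k(\phi(1)+\phi(1+\varepsilon))/2$ bits. By Hoeffding's inequality, both kinds of error have probability at most $n^{-\gamma}$ with $\gamma=\Omega(\varepsilon^2)$. The filter returns the union of the answers of $\lceil4/\gamma\rceil$ independent tables. □

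For every size $b\le s$ and every $1\le j\le\lceil\log_{1+\varepsilon}(1+b)\rceil$, we keep the means of the current clusters of size $b$ in a filter with $R=(1+\varepsilon)^j\tau/b$. There are $O(s\log n)$ filters, and a cluster of size $b$ is stored in $O(b)$ of them. So the filters take $O(n)$ space, and a merge updates them in polylogarithmic time. The sizes and coordinate sums of the clusters take $O(dn)$ space.

A *search* for $A$ is meant to find all current clusters $B\ne A$ with $\delta(A,B)\le\tau$. It tests the at most $n/s$ clusters of size more than $s$ directly. For each $b\le s$, it queries with $\mu_A$ the filter that has the least $j$ with $(1+\varepsilon)^j\ge1+b/|A|$, and tests the clusters returned. This filter has
$$\tau\Bigl(\frac1{|A|}+\frac1b\Bigr)\le R\le(1+\varepsilon)\tau\Bigl(\frac1{|A|}+\frac1b\Bigr).$$
Hence a required cluster is missed with probability at most $n^{-4}$. Since $(1+\varepsilon)^2\le1+3\varepsilon$, a cluster that is not close to $A$ is returned with probability $O(n^{-\gamma})$.

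Let $c_A$ be the number of clusters in $F$ of size at most $s$ that are close to $A$. A search for $A$ takes expected time
$$O\bigl(s\sqrt n\log n+d\,(n/s+n^{1-\gamma}+c_A)\bigr),\tag{8}$$
and never more than $O(dn)$.

Lemma 7 bounds $\sum_Ac_A$. However, a cluster with large $c_A$ may return to the top of the stack many times, and we have no room to keep the results of all searches. It is enough to keep a short part of each result for a short time.

**Lemma 9** *With $O(n)$ additional space and $O(dn^{3/2})$ additional time, a phase can be carried out with at most two searches per cluster and $O(\sqrt n)$ further searches.*

**Proof.** Divide the phase into $O(\sqrt n)$ *epochs* of $k=\lceil\sqrt n\rceil$ iterations. When $A$ is examined in step 2 for the first time in an epoch, we search for $A$. We store the best $2k+1$ clusters found, or all of them if there are fewer. They can be selected within the time of the search. The lists are discarded at the end of the epoch, so they take $O(k^2)=O(n)$ space.

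During an epoch at most $2k$ clusters disappear and at most $k$ are created. So the list of $A$ either was complete or still has a surviving member. A later step 2 for $A$ in the same epoch need only test these survivors and the clusters created in the epoch. This takes $O(dk)$ time.

A cluster is searched for at most once in the epoch in which it is pushed, and at most once in the epoch in which it is popped. Any other search concerns a cluster that stays on the stack for a whole epoch. Of these clusters, only the uppermost can be at the top during that epoch. This gives at most one further search per epoch. □

**Theorem 4** *Let $c\ge2$ be constant and $d\le c\log n$. Let $P$ be a set of $n$ points of $V^d$, or more generally of $\mathbb Z^d$ with coordinates of $O(\log n)$ bits. With high probability, an exact run of Ward's method on $P$ can be computed in $n^{2-1/O(c\log c)}$ time and $O(dn)$ space.*

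**Proof.** Consider the execution in which all searches are answered correctly. Its sequence of filter operations depends only on the input, so Lemma 8 applies to each of them. It has $O(n\log n)$ searches. With probability $1-O(n^{-2}\log n)$, none of them misses a required cluster. The actual execution then coincides with this one, and Lemma 5 turns its merges into a run.

By (8) and Lemmas 7 and 9, each phase of this execution takes expected time
$$O\bigl(sn^{3/2}\log n+dn^{3/2}+dn^2/s+dn^{2-\gamma}\bigr).$$
There are $O(\log n)$ phases. Both $\gamma$ and $1/(6t)$ are $\Omega(\varepsilon^2)=\Omega(1/(c\log c))$, and $s\le n^{1/60}$. So the expected total time is $n^{2-1/O(c\log c)}$.

We restart with fresh random choices whenever the time exceeds twice this bound. With high probability, one of $O(\log n)$ attempts finishes and none of them makes an error. The space is $O(dn)$ throughout. □

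## 4 Open Problems

The saving in the exponent of Theorem 4 is small, and we make no claim that the algorithm is practical. The following questions remain.

- Can Ward's tree be computed deterministically in truly subquadratic time for $d=O(\log n)$?
- By [11], Ward's method conditionally needs essentially quadratic time in polylogarithmic dimension. Is this already so for every $d=\omega(\log n)$?
- Aichholzer [3] also considers the sum and the mean of all distances within a cluster, and several centroidal criteria. On which side of the dichotomy do these methods lie? Lemma 1 does not apply to them directly, because their dissimilarity of two unions need not lie between the dissimilarities of the parts.
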